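# MULTIVARIATE TAIL ESTIMATION WITH ORACLE ACCURACY AT MOST SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank estimator of a multivariate tail requires a decision on how many observations are extreme. We give a rule for this decision and compare its mean squared error with the best bias–variance bound available to an oracle. For i.i.d. data with continuous margins, and under regular variation alone, the logarithmic average of this ratio over the sample sizes is bounded by a constant that does not depend on the distribution. The logarithmic price of adaptation is therefore paid only at rare sample sizes. No estimator avoids these for all distributions, and the squared error cannot be replaced by a higher power. We also exhibit pairs of laws such that every rule based only on the marginal samples loses a power of the sample size at one of them. This rests on an exact criterion for contiguity of unpaired marginal samples, proved in every dimension for copula densities satisfying a Harnack condition.

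*Key words and phrases.* Tail measure, threshold selection, oracle inequality, ranks, broken sample, contiguity, CoVaR.

## 1. Introduction

Large losses on related assets tend to arrive together, and risk measures such as CoVaR are meant to quantify this tendency. It is described by the tail measure, whose standard estimator uses the $k$ largest observations in each coordinate; see Resnick (2007). A small $k$ gives a noisy estimate and a large $k$ a biased one. The right balance depends on the unknown speed at which the tail approaches its limit.

Nguyen and Samorodnitsky (2013) automate the choice by running a sequential test on each marginal sample and taking the smallest of the stopping points. They prove consistency under second-order regular variation of the margins, and ask what happens without that assumption. Consistency, however, holds for every deterministic intermediate sequence. The reason to consult the data is to find a nearly *best* $k$. Can this be done without a second-order assumption? Can it be done from the margins?

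The first question appears to have a negative answer, since adaptation to an unknown bias is known to cost an unbounded factor, already for univariate tails (Carpentier and Kim (2015), Boucheron and Thomas (2015)). Those lower bounds let the unfavourable distribution change with the sample size. We show that one distribution cannot be unfavourable often. For every regularly varying law with continuous margins, our rule satisfies
$$
\frac1{\log N}\sum_{n=2}^N\frac1n\,\frac{\text{mean squared error at sample size }n}{\text{oracle bound at sample size }n}\le C
\qquad\text{for all }N\ge2,
$$
with $C$ independent of the law. Under the usual second-order condition on the dependence, with a negative index, no averaging is needed.

The second question does have a negative answer. For suitably regular tail dependent laws with given margins and given tail measure, a rule based on the marginal samples can be tuned to at most one power rate of decay of the bias. In this respect it does no better than a deterministic sequence.

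Section 2 summarizes the setting and defines the oracle bound. Section 3 introduces the rule, states the oracle inequality, and shows that it is sharp. Rules based on the margins are studied in Section 4, and Section 5 gives the consequence for CoVaR. The proofs of the theorems are in the appendices.

## 2. Regular variation and the method of ranks

Let $Z_1,\dots,Z_n$ be i.i.d. copies of a random vector $Z$ in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions $F_1,\dots,F_d$. Put $U^{(j)}=1-F_j(Z^{(j)})$ and, for $0<t\le1$,
$$
\ell_t(x)=t^{-1}P\big(U^{(j)}\le tx_j\text{ for some }j\big),\qquad x\in[0,1]^d .
$$
Our basic assumption is the existence of the limit
$$
\ell(x)=\lim_{t\to0}\ell_t(x),\qquad x\in[0,1]^d. \tag{2.1}
$$
This is multivariate regular variation of the vector $(1/U^{(1)},\dots,1/U^{(d)})$. Its tail measure $\nu_*$ is determined by $\ell(x)=\nu_*([0,1/x]^c)$.

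Write $\|\cdot\|$ for the supremum norm on $[0,1]^d$. The functions $\ell_t$ are 1-Lipschitz in each variable, so the bias and its monotone envelope,
$$
a(t)=\|\ell_t-\ell\|,\qquad b(t)=\sup_{0<s\le t}a(s),
$$
tend to zero with $t$. They may do so arbitrarily slowly and irregularly.

Let $r_i^{(j)}=\#\{m\le n:Z_m^{(j)}\ge Z_i^{(j)}\}$. For real $k\in[1,n]$, the rank estimator is
$$
\hat\ell_k(x)=\frac1k\,\#\big\{i\le n:\ r_i^{(j)}\le kx_j\text{ for some }j\big\}. \tag{2.2}
$$
By Lemma 7 below, $E\|\hat\ell_k-\ell\|^2$ is at most a constant multiple of $b(k/n)^2+1/k$. An oracle who knows $b$ can thus guarantee an error of the order of
$$
R_n=R_n(b)=\inf_{1\le k\le n}\Big(b(k/n)^2+\frac1k\Big). \tag{2.3}
$$
We call $R_n$ the *oracle bound*. If $a(t)\asymp t^\beta$ as $t\to0$, then $R_n\asymp n^{-2\beta/(2\beta+1)}$; for $d=2$ this is the best attainable rate of Drees and Huang (1998).

Particular laws allow smaller errors, for instance through bias correction (Fougères et al. (2015)), or because the noise is of smaller order under tail independence. Theorem 3 will show that a bound on $b$ alone guarantees nothing better than (2.3).

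## 3. The choice of $k$ from the ranks

For the univariate tail index, Drees and Kaufmann (1998) and Danielsson et al. (2001) estimate the optimal $k$ under second-order regular variation with a negative index. Carpentier and Kim (2015) and Boucheron and Thomas (2015) work under weaker assumptions. Their bounds hold in probability and involve an additional iterated logarithm, which they show to be necessary.

In several dimensions, Stărică (1999) checks the scaling of the tail measure graphically, Wan and Davis (2019) test the independence of radius and angle, and Bladt (2026) suggests a stability rule for censored data. Belzile and Davison (2026) review threshold selection. We know of no earlier oracle inequality for the choice of $k$ in (2.2).

Fix $\omega\ge3(d+1)\sqrt d$, and let $\mathcal K_n=\{n2^{-j}:j=0,\dots,\lfloor\log_2n\rfloor\}$. For $k\in\mathcal K_n$ put
$$
D(k)=\frac1{\sqrt k}+\max_{k'\in\mathcal K_n,\ k'\le k}\bigg(\|\hat\ell_{k'}-\hat\ell_k\|-\omega\sqrt{\frac{\log_2(k/k')}{k'}}\bigg). \tag{3.1}
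$$
Our choice $\hat k_n$ is the largest minimizer of $D$. The maximum in (3.1) measures how badly the scaling property fails beyond the proposed beginning of the tail. The constant $\omega$ is conservative, and we do not address its calibration in small samples.

Comparing estimators in pairs is the method of Lepski (1990), and minimizing a criterion of this form follows Goldenshluger and Lepski (2011). It is important that the logarithm in (3.1) involves $k/k'$ and not $n$. Critical values that depend on the pair also appear in Spokoiny and Willrich (2019). What is new is the conclusion in part (i) below.

**Theorem 1.** *Assume (2.1), and let $e_n=E\|\hat\ell_{\hat k_n}-\ell\|^2$. There is a constant $C$, depending only on $d$ and $\omega$, such that the following hold.*

*(i) For every $N\ge2$,*
$$
\frac1{\log N}\sum_{n=2}^N\frac1n\,\frac{e_n}{R_n}\le C. \tag{3.2}
$$

*(ii) For every $n\ge2$, $e_n\le CR_n\log n$. Moreover, $e_n\to0$.*

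*(iii) If there is an integer $r\ge1$ such that $a(2^{-r}t)\le a(t)/2$ for all small $t$, then $\sup_ne_n/R_n<\infty$, with a bound that may depend on the law.*

*Proof.* See Appendix A.

By (3.2), the sample sizes with $e_n>MR_n$ have upper logarithmic density at most $C/M$. The condition in (iii) holds whenever $a$ is of the exact order of a function regularly varying at zero with a positive index. It therefore covers the usual second-order condition on $\ell_t$ with $\rho<0$.

The reason for (3.2) is as follows. To inflate the squared error by a large factor $M$, the bias must stay nearly constant over at least a constant times $M$ dyadic scales, and then drop. Such a plateau is misleading only while the drop is hidden in the noise, and plateaus use up scales, of which there are only $\log_2N$. Averaging over sample sizes has been used to escape a different impossibility result, in model selection, by van Erven et al. (2012).

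The theorem carries over to the spectral measure. With respect to the $l^1$ norm, this is a probability measure $S_*$ on the unit simplex with all coordinate means equal to $1/d$. For any such measure $S$ let $\ell_S(x)=d\int\max_j(x_j\theta_j)\,S(d\theta)$, so that $\ell=\ell_{S_*}$. The distance $\|\ell_S-\ell_{S'}\|$ metrizes weak convergence on this compact set of measures. Let $\hat S_n$ be a measurable minimizer of $\|\ell_S-\hat\ell_{\hat k_n}\|$. Since $\|\ell_{\hat S_n}-\ell\|\le2\|\hat\ell_{\hat k_n}-\ell\|$, we obtain the following.

**Corollary 2.** *Under (2.1), Theorem 1 also holds with $e_n=E\|\ell_{\hat S_n}-\ell_{S_*}\|^2$. In particular, $\hat S_n$ converges weakly to $S_*$ in probability.*

The next result shows that neither the oracle bound, nor the averaging, nor the exponent 2 in (3.2) can be improved.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for every sequence $(T_n)$ of estimators of $\ell$, even if the margins are known to be standard Pareto.*

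*(i) Let $b_0:(0,1]\to[0,1]$ be nondecreasing, with $b_0(0+)=0$. For every $N\ge2$ there is a law satisfying (2.1), with $b\le b_0$ on $(0,1/2]$, such that*
$$
\frac1{\log N}\sum_{n=2}^N\frac1n\,\frac{E\|T_n-\ell\|^2}{R_n(b_0)}\ge\varepsilon_0 .
$$

*(ii) There is a law satisfying (2.1) such that, for infinitely many $N$,*
$$
E\|T_n-\ell\|\ge\varepsilon_0\sqrt{R_n\log n}
$$
*for at least half of the integers $n\in(N,2N]$.*

*Proof.* See Appendix B.

The laws in (i) have $R_n\le2R_n(b_0)$ for $n\ge2$. Hence, for the averaged risk, the single rule $\hat k_n$ is minimax up to a constant over all these classes at once. By (ii) and Jensen's inequality, for $p>2$ the logarithmic average of $E\|T_n-\ell\|^p/R_n^{p/2}$ is, along a subsequence, at least of order $(\log N)^{p/2-1}$.

## 4. The choice of $k$ from the margins

Let $M_n$ consist of the $d$ unordered lists $\{Z_1^{(j)},\dots,Z_n^{(j)}\}$, $j=1,\dots,d$. A *marginal rule* is a sequence of measurable functions $k_n=k_n(M_n)$ with values in $\{1,\dots,n\}$. The rule of Nguyen and Samorodnitsky (2013) is of this kind, whatever its tuning. So are the variants they mention, based on the last acceptance or on the largest stopping point.

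One cannot dismiss such rules by saying that $M_n$ carries no information about dependence. Inference from $M_n$ is the broken sample problem of DeGroot et al. (1971). For $d=2$, Bai and Hsing (2005) showed that a law with a square integrable copula density and maximal correlation below one cannot be consistently distinguished from independence. Jiao et al. (2025) proved the converse. A tail dependent pair never has a square integrable copula density, so its dependence is visible in $M_n$.

We therefore need to compare two laws neither of which is close to independence. Suppose that $U=(U^{(1)},\dots,U^{(d)})$ has a density $c$ on $(0,1)^d$, and write $c^S$ for the density of the coordinates in $S\subset\{1,\dots,d\}$. We assume a Harnack condition: for some $K<\infty$,
$$
c(u)\le Kc(v)\quad\text{whenever}\quad\max_j\Big|\log\frac{u_j}{1-u_j}-\log\frac{v_j}{1-v_j}\Big|\le1. \tag{4.1}
$$
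The density need not be bounded above or away from zero. For example, (4.1) holds for every nonsingular multivariate Student law, because $1+|z_j|$ changes by a bounded factor under the changes of $u_j$ allowed in (4.1).

**Theorem 4.** *Let $P_0$ and $P_1$ be laws on $\mathbb R^d$ with the same continuous margins, and with densities $c_0,c_1$ of $U$ satisfying (4.1).*

*(i) If $c_1^S-c_0^S\in L^2((0,1)^2)$ for every two-element set $S$, then the laws of $M_n$ under $P_0$ and $P_1$ are mutually contiguous.*

*(ii) Otherwise there are sets $A_n$ with $P_0(M_n\in A_n)\to0$ and $P_1(M_n\in A_n)\to1$.*

*Proof.* See Appendix C.

The criterion is the Hilbert–Schmidt condition of the Feldman–Hájek theorem, applied to the Gaussian limit of the marginal empirical processes. Weak convergence gives only part (ii), by an argument close to that of Jiao et al. (2025). Part (i) must control every feature of the lists, including their extremes and spacings. Some regularity is needed for it: if $c_0=1$ and $c_1$ is uniform on $(0,\frac12)^2\cup(\frac12,1)^2$, counting the values below the two medians separates the laws.

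**Theorem 5.** *Let $P_0,P_1$ satisfy (2.1) and the assumptions of Theorem 4(i). Suppose that under $P_i$, $i=0,1$, the first two coordinates are tail dependent, that is, $\ell(1,1,0,\dots,0)<2$, and that $a(t)\asymp t^{\beta_i}$ as $t\to0$. Let $\beta_0,\beta_1$ be positive and distinct. Then there is $\eta>0$ such that, for every marginal rule and along every subsequence,*
$$
P_0\big(\|\hat\ell_{k_n}-\ell\|^2\le n^\eta R_n\big)\to1
\quad\Longrightarrow\quad
P_1\big(\|\hat\ell_{k_n}-\ell\|^2\le n^\eta R_n\big)\to0 .
$$
*Here $\ell$ and $R_n$ belong to the law under which the probability is taken. In particular,*
$$
\max_{i=0,1}\ \frac{E_i\|\hat\ell_{k_n}-\ell\|^2}{R_n}\ge n^{\eta/2}\qquad\text{for all large }n. \tag{4.2}
$$

*Proof.* See Appendix D.

For the rule $\hat k_n$, in contrast, the left side of (4.2) is bounded, by Theorem 1(iii).

**Example 4.1.** Let $d=2$ and $P(U^{(1)}\le u,U^{(2)}\le v)=uv/(u+v-uv)$, with any continuous margins for $Z$. The density $c(u,v)=2uv/(u+v-uv)^3$ is comparable to $uv/(u+v)^3$, so (4.1) holds. Here $\ell(1,1)=3/2$ and $a(t)\asymp t$.

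For $0<\beta<1$, take a smooth function $\Psi$ on $(0,1)^2$ that vanishes unless $1/2\le u/v\le2$ and $u+v\le1/2$, and that agrees near the origin with a nonzero homogeneous function of order $1+\beta$. For small $\delta>0$, the function $c+\delta\,\partial_u\partial_v\Psi$ is a copula density comparable to $c$. It differs from $c$ by an element of $L^2$, has the same tail measure, and has $a(t)\asymp t^\beta$. A marginal rule can attain the oracle rate for at most one value of $\beta$ in this family, even if it is designed with knowledge of the margins and the tail measure.

## 5. Consequences for CoVaR

Let $I\subset\{2,\dots,d\}$ be a nonempty set of institutions whose joint distress is not negligible, in the sense that
$$
\chi_I=\lim_{t\to0}t^{-1}P\big(U^{(j)}\le t,\ j\in I\big)>0 .
$$
Dependence enters the CoVaR of the first institution through the conditional exceedance curve
$$
\psi(y)=\lim_{t\to0}P\big(Z^{(1)}>VaR^{(1)}_{1-ty}\ \big|\ Z^{(j)}>VaR^{(j)}_{1-t},\ j\in I\big),\qquad0<y\le1 .
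$$
Among the observations with $r_i^{(j)}\le\hat k_n$ for all $j\in I$, let $\hat\psi_n(y)$ be the proportion with $r_i^{(1)}\le\hat k_ny$. Set it to zero if there are no such observations.

**Corollary 6.** *If (2.1) holds and $\chi_I>0$, then Theorem 1 holds with $e_n=\chi_I^2\,E\sup_{0<y\le1}|\hat\psi_n(y)-\psi(y)|^2$.*

*Proof.* By inclusion–exclusion, the numerator and the denominator of $\psi(y)$ are signed sums of at most $2^d$ values of $\ell$. The same sums of $\hat\ell_{\hat k_n}$ give $\hat\psi_n(y)$. Since $0\le\hat\psi_n\le1$, it follows that $\chi_I|\hat\psi_n(y)-\psi(y)|\le2^{d+1}\|\hat\ell_{\hat k_n}-\ell\|$. $\square$

## Appendix A. Proof of Theorem 1

We begin with a deviation bound of the type obtained by Goix et al. (2015), in a form valid for all $y$.

**Lemma 7.** *There is $C_0=C_0(d)$ such that, for $1\le k\le n$ and $y>0$,*
$$
P\Big(\sqrt k\,\|\hat\ell_k-\ell_{k/n}\|>C_0+3(d+1)\sqrt{dy}\Big)\le e^{-y}.
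$$

*Proof.* Let $t=k/n$ and $G(u)=P(U^{(j)}\le u_j\text{ for some }j)$, and let $G_n$ be the empirical version of $G$. Put $V=t^{-1}\sup|G_n(u)-G(u)|$, the supremum being over $u\in[0,\min(2t,1)]^d$.

We have $\hat\ell_k(x)=G_n(\hat u)/t$, where $\hat u_j$ is the $\lfloor kx_j\rfloor$th smallest of the $U_i^{(j)}$, or zero if $kx_j<1$. If $V\le1$, then $\hat u_j\le2t$ and $|\hat u_j-tx_j|\le tV+1/n$. If $V>1$, we use that $\hat\ell_k$ and $\ell_t$ take values in $[0,d]$. As $G$ is 1-Lipschitz in each variable, in both cases
$$
\|\hat\ell_k-\ell_t\|\le(d+1)\min(V,1)+d/k .
$$
The sets defining $V$ form a class of Vapnik–Chervonenkis dimension at most $d$, and their union has probability at most $2dt$. Symmetrization and the entropy integral give $E(kV)\le Cd\sqrt k$. By the inequality of Bousquet (2002), with probability at least $1-e^{-y}$,
$$
kV\le E(kV)+\sqrt{2y\big(2dk+2E(kV)\big)}+y/3\le2E(kV)+2\sqrt{dky}+4y/3 .
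$$
It remains to note that $\min(1,4y/(3k))\le\sqrt{dy/k}$. $\square$

*Proof of Theorem 1.* Constants $C$ depend only on $d$ and $\omega$. Write $a_j=a(2^{-j})$ and $b_j=b(2^{-j})$; these sequences do not depend on $n$. For $0\le j\le J=\lfloor\log_2n\rfloor$, put
$$
\sigma_j=(2^j/n)^{1/2},\qquad Y_j=\hat\ell_{n2^{-j}},\qquad\xi_j=\|Y_j-\ell_{2^{-j}}\| .
$$
Then $\hat k_n=n2^{-\hat\jmath}$, where $\hat\jmath$ minimizes
$$
D_j=\sigma_j+\max_{j\le i\le J}\big(\|Y_i-Y_j\|-\omega\sqrt{i-j}\,\sigma_i\big).
$$

Let $j_*$ be the smallest $j\le J$ with $b_j\le\sigma_j$, or $J$ if there is none. Write $\sigma_*=\sigma_{j_*}$ and $b_*=b_{j_*}$. Then
$$
b_*\le\sqrt2\,d\,\sigma_*,\qquad\sigma_*^2\le2R_n. \tag{A.1}
$$
The first inequality uses $b\le d$ and $\sigma_J^2>1/2$. For the second, if $k\le n2^{1-j_*}$ then $1/k\ge\sigma_*^2/2$, and otherwise $b(k/n)^2\ge b_{j_*-1}^2>\sigma_*^2/2$.

*Step 1. Reduction to a deterministic quantity.* Define
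$$
\Xi=\sigma_*^{-1}\max_{0\le i\le J}\Big(\xi_i-\omega\sqrt{(i-j_*)_+}\,\sigma_i\Big)_+ .
$$
Bounding the maximum by a sum and using Lemma 7, we get
$$
E\,\Xi^{5/2}\le C\sum_{r\le0}2^{5r/4}+C\sum_{r\ge1}2^{5r/4}\exp\big(-(\sqrt r-C_0/\omega)_+^2\big)\le C,
$$
because $2^{5/4}<e$. Put $W=\sigma_*+2b_*+2\Xi\sigma_*$, so that $E(W/\sigma_*)^{5/2}\le C$. For $i\ge j_*$ we have $\|Y_i-Y_{j_*}\|\le\xi_i+\xi_{j_*}+2b_*$. Hence $D_{\hat\jmath}\le D_{j_*}\le W$.

Suppose first that $\hat\jmath\ge j_*$. Then $\sigma_{\hat\jmath}\le D_{\hat\jmath}\le W$ and $\sqrt{\hat\jmath-j_*}\le C(\sigma_{\hat\jmath}/\sigma_*)^{1/4}$, so
$$
\|Y_{\hat\jmath}-\ell\|\le b_*+\Xi\sigma_*+\omega\sqrt{\hat\jmath-j_*}\,\sigma_{\hat\jmath}\le C\sigma_*(W/\sigma_*)^{5/4}.
$$

Suppose next that $\hat\jmath<j_*$. For $\hat\jmath\le i\le j_*$,
$$
|a_i-a_{\hat\jmath}|\le\|Y_i-Y_{\hat\jmath}\|+2\Xi\sigma_*\le2W+\omega\sqrt{i-\hat\jmath}\,\sigma_i .
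$$
Thus either $a_{\hat\jmath}<16W$, or $j=\hat\jmath$ satisfies the nonrandom conditions
$$
a_j\ge16(\sigma_*+b_*),\qquad|a_i-a_j|\le\frac{a_j}8+\omega\sqrt{i-j}\,\sigma_i\quad(j\le i\le j_*). \tag{A.2}
$$
Let $\Delta_n$ be the largest $a_j$ over the indices $j<j_*$ satisfying (A.2), and zero if there are none. In the present case $\|Y_{\hat\jmath}-\ell\|\le17W+\Delta_n$. Combining the two cases,
$$
e_n\le C(\sigma_*^2+\Delta_n^2)\le CR_n(1+Q_n),\qquad Q_n:=\Delta_n^2/\sigma_*^2. \tag{A.3}
$$

*Step 2. A large $Q_n$ requires a long plateau.* Suppose that $\Delta_n>0$. Let $j$ attain it, and put $h=a_j$ and $L=j_*-j$. Since $a_{j_*}\le h/16$, (A.2) with $i=j_*$ gives $h\le2\omega\sqrt L\,\sigma_*$. That is,
$$
Q_n\le4\omega^2L. \tag{A.4}
$$
Choose $L_0=L_0(\omega)$ so that $\omega\sqrt L\,2^{-L/4}\le2$ for all $L\ge L_0$. If $L\ge L_0$ and $i\le j+L/2$, the last term in (A.2) is at most $2\sigma_*\le h/8$. Therefore
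$$
\tfrac34h\le a_i\le\tfrac54h\qquad(j\le i\le j+L/2). \tag{A.5}
$$

*Step 3. Summation over the sample sizes.* For each $i\ge0$ with $a_i>0$, define
$$
s(i)=\min\{s>i:a_s\le a_i/2\},\qquad q_i=\frac{a_i^2\,2^{-s(i)}}{s(i)-i},
$$
and put $q_i=0$ if $a_i=0$. These numbers do not depend on $n$.

In the situation of Step 2, let $L\ge L_0$ and $j\le i\le j+L/4$. By (A.5) and $a_{j_*}\le h/16$, we have $j+L/2<s(i)\le j_*$. In particular $L/4\le s(i)-i\le L$. Since $a_{s(i)}\le5h/8$, (A.2) at the index $s(i)$ gives $h\le4\omega\sqrt L\,\sigma_{s(i)}$. Also $\sigma_{s(i)}\le\sigma_*$. Consequently,
$$
\frac{9Q_n}{16L}\ \le\ nq_i=\frac{a_i^2}{\sigma_{s(i)}^2\,(s(i)-i)}\ \le\ 100\,\omega^2 .
$$
There are at least $L/4$ such indices $i$. Summing over them, and using (A.4) when $L<L_0$, we obtain for every $n$
$$
\frac{Q_n}n\le\frac Cn+8\sum_{0\le i\le\log_2n}q_i\,\mathbf 1\{nq_i\le100\,\omega^2\}.
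$$
For each fixed $i$, the sum over all $n\ge1$ of $q_i\mathbf 1\{nq_i\le100\omega^2\}$ is at most $100\omega^2$. Hence
$$
\sum_{n=2}^N\frac{Q_n}n\le C\log N+800\,\omega^2(1+\log_2N).
$$
Together with (A.3), this proves (i).

The bound in (ii) follows from (A.3), (A.4) and $L\le\log_2n$. Since $R_n\to0$, consistency follows once $\Delta_n\to0$. If this fails then, as $a_j\to0$, one fixed $j$ satisfies (A.2) for infinitely many $n$. For these $n$ we have $s(j)\le j_*$, and (A.2) gives $3a_j/8\le\omega\sqrt{s(j)-j}\,(2^{s(j)}/n)^{1/2}$. This is false for large $n$.

Under the assumption of (iii), $a_{i+r}\le a_i/2$ for all $i\ge i_0$, say. This contradicts (A.5) if $L\ge\max(L_0,2i_0+2r)$. So $L$ is bounded, and so is $Q_n$ by (A.4). $\square$

## Appendix B. Proof of Theorem 3

Here and below, $\bar u=\min(u,1-u)$. Let $\theta:(0,1/2]\to[1/4,3/4]$ be measurable, with a limit $\theta(0)$ at zero. Let $V$ be uniform on $(0,1)$. Given $V$, let $U^{(2)}=V$ with probability $\theta(\bar V)$ and $U^{(2)}=1-V$ otherwise. Let all other coordinates equal $V$, and put $Z^{(j)}=1/U^{(j)}$. Each $U^{(j)}$ is uniform. For $t\le1/2$, with $x'=\max_{j\ne2}x_j$,
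$$
\ell_t(x)=x'+x_2-\frac1t\int_0^{t\min(x',x_2)}\theta(u)\,du .
$$
Thus (2.1) holds, $\ell(1,\dots,1)=2-\theta(0)$, and
$$
b(t)\le\sup_{0<u<t}|\theta(u)-\theta(0)|,\qquad t\le1/2. \tag{B.1}
$$
It suffices to bound the error of $\tau_n=2-T_n(1,\dots,1)$ as an estimator of $\theta(0)$. If two such functions differ by at most $\delta$, and only on $(0,h]$, then the $\chi^2$ divergence between the laws of one observation is at most $32h\delta^2/3$.

*Proof of (i).* For $q\ge0$ let $t_q=\sup\{t\le1:b_0(t)\le2^{-q}\}>0$. With independent symmetric signs $\zeta_q$, put
$$
\theta(u)=\frac12+\sum_{q\ge0}\zeta_q2^{-q-3}\,\mathbf 1\{u\le t_q\}.
$$
Since $t_q<t$ implies $2^{-q}<b_0(t)$, (B.1) gives $b\le b_0$ on $(0,1/2]$.

Given $n\ge2$, let $q$ be the smallest index with $nt_q4^{-q}\le1$. As $t_0=1$, we have $q\ge1$. Changing the sign $\zeta_q$ changes $\theta(0)$ by $2^{-q-2}$, while the Kullback–Leibler divergence between the two laws of the sample is at most $2/3$. By Pinsker's inequality and the two-point bound, the risk of $\tau_n$, averaged over the signs, is at least an absolute constant times $4^{-q}$.

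On the other hand, $k=4^{q-1}$ satisfies $k/n<t_{q-1}$, so $R_n(b_0)\le2\cdot4^{1-q}$. The distribution of the signs does not depend on $n$. We may therefore sum over $n$ with weights $1/n$ and then choose the signs.

*Proof of (ii).* We iterate a change of measure, as in the constrained risk inequality of Brown and Low (1996). Call $\theta$ *simple* if it is constant near zero. In that case $R_n=O(1/n)$. Call $n$ *good* for $\theta$ if
$$
P_\theta\big(|\tau_n-\theta(0)|>n^{-1/3}\big)\le n^{-1/10}.
$$
If $n$ is not good, then $E_\theta|\tau_n-\theta(0)|\ge n^{-13/30}$, which is of larger order than $\sqrt{(\log n)/n}$. So we are done unless, for every simple $\theta$ and all large $N$, at least half of the integers in $(N,2N]$ are good. Assume this.

Start with $\theta_0=1/2$. Given $\theta_r$, choose $N_r$ so that at least half of $(N_r,2N_r]$ is good for $\theta_r$, and put
$$
h_r=N_r^{-1/2},\qquad\delta_r=\tfrac1{25}N_r^{-1/4}\sqrt{\log N_r},\qquad\theta_{r+1}=\theta_r+\delta_r\mathbf 1_{(0,h_r]} .
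$$
We take $N_{r+1}\ge N_r^4$, and $N_0$ so large that $\sum_r\delta_r<1/4$. Let $\theta=\lim_r\theta_r$.

Let $n\in(N_r,2N_r]$ be good for $\theta_r$. The likelihood ratio of the sample under $\theta_{r+1}$ with respect to $\theta_r$ has second moment at most $\exp(32nh_r\delta_r^2/3)\le N_r^{1/20}$. The laws of the sample under $\theta$ and $\theta_{r+1}$ differ on any event by at most $2nh_{r+1}\le4/N_r$. By the Cauchy–Schwarz inequality,
$$
P_\theta\big(|\tau_n-\theta_r(0)|>n^{-1/3}\big)\le N_r^{-1/40}+4/N_r .
$$
Since $\theta(0)\ge\theta_r(0)+\delta_r$, we get $E_\theta|\tau_n-\theta(0)|\ge\delta_r/2$ for large $r$. Finally, (B.1) gives $b(h_r)\le\sum_{s>r}\delta_s=o(N_r^{-1/4})$. The choice $k=nh_r$ then shows that $R_n\le2N_r^{-1/2}$ for large $r$, which proves (ii). $\square$

## Appendix C. Proof of Theorem 4

As the margins are common and continuous, we may work with the lists of the $U_i^{(j)}$. We will show that the probability of any event is analytic along the segment from $c_0$ to $c_1$, uniformly in $n$, and that if it tends to zero at one point, then so do all its derivatives there.

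The $d$-tuples of finite unordered lists in $(0,1)$ form a commutative semigroup under merging, written $+$. Let $\mathcal M$ be the algebra of finite signed measures on it, with convolution written as a product. In this appendix, $\|\sigma\|$ is the total mass of $|\sigma|$.

For $f\in L^1((0,1)^S)$, let $[f]_S\in\mathcal M$ be the image of $f(u)\,du$ under the map that puts $u_l$ into list $l$ for $l\in S$ and leaves the other lists empty. We omit $S$ when it contains all coordinates. For disjoint sets, $[f\otimes f']_{S\cup S'}=[f]_S[f']_{S'}$. If $\mu=[c]$, then the law of $M_n$ is $\mu^n$.

For signed measures $\sigma_m$ and probability measures $\pi_m$, write $\sigma_m\lhd\pi_m$ if $\sup_m\|\sigma_m\|<\infty$ and $\pi_m(A_m)\to0$ implies $\sigma_m(A_m)\to0$. By the Hahn decomposition, for a bounded sequence this is equivalent to
$$
\lim_{B\to\infty}\limsup_{m\to\infty}\big\|(|\sigma_m|-B\pi_m)_+\big\|=0 .
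$$
Hence the relation is preserved under products on both sides. On the left side it is also preserved under linear combinations, under decreasing $|\sigma_m|$, and under approximation in norm that is uniform in $m$.

The main estimate says that one additional value is well hidden in a list.

**Lemma 8.** *Let $c$ be a copula density satisfying (4.1), let $\mu=[c]$, and fix a coordinate $l$.*

*(a) If $f\in L^2(0,1)$ and $\int f=0$, then $\|[f]_l\mu^m\|\le Cm^{-1/2}\|f\|_2$ for all $m\ge1$, where $C$ depends only on $K$. Moreover, $\sqrt m\,[f]_l\mu^m\lhd[1]_l\mu^m$.*

*(b) For fixed $L>1$ let $E_m=\{u:1/L\le m\bar u\le L\}$. Then $[m\mathbf 1_{E_m}]_l\mu^m\lhd[1]_l\mu^m$.*

*Proof.* Multiplication by $\mu$ preserves the conclusions. After enlarging $C$ and $L$, it is therefore enough to prove them with $\mu^{2m}$ in place of $\mu^m$.

For $i\in\mathbb Z$ let $t_i=1/(1+e^{-i})$, $J_i=(t_{i-1},t_{i+1})$ and $N_i=m|J_i|$. On $J_i$ we have $\bar u\asymp|J_i|\asymp e^{-|i|}$. Let $q_i$ be the conditional density of the other coordinates $u_{-l}$, given $U^{(l)}\in J_i$. By (4.1), with $\varepsilon=1/(2K^2)$,
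$$
c(u)\ge\varepsilon\sum_i\mathbf 1_{J_i}(u_l)\,q_i(u_{-l}).
$$
We may thus give each of $m$ observations at most one label, label $i$ having probability $\varepsilon|J_i|$. Given label $i$, the $l$th coordinate is uniform on $J_i$ and independent of the others. Let $n_i$ be the number of observations with label $i$, and let $M$ denote the lists of these $m$ observations. We write $M+w$ for the result of inserting $w$ into list $l$.

Let $\chi_i$ be the piecewise linear function equal to 1 at $t_i$ and to 0 outside $J_i$. Put $\Phi(u)=\int_0^uf$ and $f_i=(\chi_i\Phi)'$. Then $f_i$ is supported on $J_i$, $\int f_i=0$, and $|f_i|\le|f|+C|\Phi|/\bar u$. Hardy's inequality at both endpoints gives
$$
\sum_i\|f_i\|_2^2\le C\|f\|_2^2, \tag{C.1}
$$
and $f=\sum_if_i$ in $L^1$.

Let $T_i$ be $|J_i|$ times the average of $f_i$ over the $l$th coordinates with label $i$, and zero if $n_i=0$. Given the labels, the $T_i$ are independent and centred. Also,
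$$
ET_i^2=|J_i|\,\|f_i\|_2^2\,E[n_i^{-1};n_i\ge1]\le Cm^{-1}\|f_i\|_2^2\min(1,N_i^2). \tag{C.2}
$$
Let $W_i$ be uniform on $J_i$ and $W$ uniform on $(0,1)$, independently of everything else. For a measurable function $F$ with $|F|\le1$,
$$
\big([f_i]_l\mu^m\big)(F)=|J_i|\,E\big[f_i(W_i)F(M+W_i)\big].
$$
Given the labels and all remaining coordinates, $W_i$ and the $l$th coordinates with label $i$ are i.i.d., and $F(M+W_i)$ is symmetric in them. On $\{n_i\ge1\}$ we may therefore replace $|J_i|f_i(W_i)$ by $T_i$. This gives
$$
\Big|\big([f_i]_l\mu^m\big)(F)-E\big[T_iF(M+W_i)\big]\Big|\le\|f_i\|_1e^{-\varepsilon N_i}\le m^{-1/2}\|f_i\|_2N_i^{1/2}e^{-\varepsilon N_i}. \tag{C.3}
$$
In particular, $\|[f]_l\mu^m\|\le Cm^{-1/2}\sum_i\|f_i\|_2$.

Apply this preliminary bound to $p_i-1$, where $p_i$ is the uniform density on $J_i$. The piece of this function with index $k$ is bounded by $C/|J_k|$ if $|k|\le|i|+1$. If $|k|>|i|+1$, its primitive has absolute value $\bar u$ on $J_k$, and the piece is bounded by $C$. The $L^2$ norms of the pieces thus sum to at most $C|J_i|^{-1/2}$, and
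$$
\big\|[p_i-1]_l\mu^m\big\|\le CN_i^{-1/2}. \tag{C.4}
$$

Return to a general $f$, and use (C.3) for $\tilde F(x)=\int F(x+y)\,\mu^m(dy)$. By (C.4), $|E\tilde F(x+W_i)-E\tilde F(x+W)|\le CN_i^{-1/2}$ for every $x$. So we can replace each $W_i$ by the same variable $W$, at a cost of $CN_i^{-1/2}E|T_i|$. The main terms then add up to $E[(\sum_iT_i)\tilde F(M+W)]$. By the orthogonality of the $T_i$, (C.1) and (C.2),
$$
\sqrt m\,\Big|\big([f]_l\mu^{2m}\big)(F)\Big|\le C\|f\|_2\Big(\big([1]_l\mu^{2m}\big)(F^2)\Big)^{1/2}+C\sum_i\|f_i\|_2\min(N_i,N_i^{-1})^{1/2}.
$$
The numbers $\min(N_i,N_i^{-1})$ have a bounded sum, and each tends to zero as $m\to\infty$. By (C.1), the last term is at most $C\|f\|_2$ and tends to zero. This proves (a).

For (b), let $m$ be large, let $E'$ be one of the two intervals forming $E_m$, and let $W'$ be uniform on $E'$. Let $M'$ be an independent copy of $M$. As $m|E'|$ is constant, it suffices to consider the law of $M+W'+M'$. Fix a large $\Lambda$, and choose $J_i$ on the same side of $1/2$ as $E'$, with $\Lambda\le N_i\le C\Lambda$.

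If $n_i\ge1$, take the first observation with label $i$ and replace its $l$th coordinate $V$ by $W'$. Call the resulting lists $M^\circ$. Then $M+W'=M^\circ+V$, and, given the labels, $V$ is uniform on $J_i$ and independent of $M^\circ$. By (C.4),
$$
P(M+W'+M'\in A)\le e^{-\varepsilon\Lambda}+C\Lambda^{-1/2}+P(n_i\ge1,\ M^\circ+W+M'\in A).
$$
On the event that a given observation has label $i$, its modified version has density $\varepsilon|J_i||E'|^{-1}\mathbf 1_{E'}(u_l)q_i(u_{-l})$. By (4.1), this is at most $C_{\Lambda,L}\mathbf 1_{E'}(u_l)c(u)$. Summing over the possible modified observations bounds the last probability by
$$
C_{\Lambda,L}\,E\big[\#\{k\le m:U_k^{(l)}\in E'\};\ M+W+M'\in A\big]\le C'_{\Lambda,L}\Big(\big([1]_l\mu^{2m}\big)(A)\Big)^{1/2}.
$$
Letting $m\to\infty$ and then $\Lambda\to\infty$ proves (b). $\square$

To insert values into several lists at once, we use the Gaussian averaging argument of Marcinkiewicz and Zygmund (1939).

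**Lemma 9.** *Let $A:H\to\mathcal M$ and $A':H'\to\mathcal M$ be bounded linear maps on real Hilbert spaces. Then $f\otimes f'\mapsto(Af)(A'f')$ extends to their Hilbert tensor product, with norm at most $2\|A\|\|A'\|$.*

*Proof.* Write a finite tensor as $g=\sum_ks_kv_k\otimes v_k'$, with both systems orthonormal. Let $\phi_k$ be the density of $Av_k$ with respect to a common measure $\lambda$, and let $\zeta_k$ be independent standard normal variables. Then
$$
\Big\|\sum_ks_k(Av_k)(A'v_k')\Big\|\le\int\Big\|A'\sum_ks_k\phi_k(x)v_k'\Big\|\,\lambda(dx)\le\|A'\|\int\Big(\sum_ks_k^2\phi_k^2\Big)^{1/2}d\lambda .
$$
The last integral is at most $2E\|A\sum_ks_k\zeta_kv_k\|\le2\|A\|\|g\|$. $\square$

Now put $g=c_1-c_0$, $\gamma=[g]$ and $\mu_\theta=[c_0]+\theta\gamma$ for $0\le\theta\le1$. The corresponding densities satisfy (4.1) with a common $K$.

**Lemma 10.** *Under the assumptions of Theorem 4(i), $\|\gamma\mu_\theta^{dm}\|\le C/m$ uniformly in $\theta$ and $m\ge1$. For each $\theta$, $m\gamma\mu_\theta^{dm}\lhd\mu_\theta^{dm+1}$.*

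*Proof.* Write $\mu=\mu_\theta=[c]$. Let $H_m=L^2(w_m\,du)$, where $w_m(u)=\min(1,m\bar u)^{1-1/d}$, and define
$$
B_lf=\sqrt m\,\big[f-\textstyle\int f\big]_l\,\mu^m .
$$
Then $\|B_lf\|\le C\|f\|_{H_m}$. For the part of $f$ on $\{m\bar u\ge1\}$ this is Lemma 8(a). The other part has $L^1$ norm at most $(2d/m)^{1/2}\|f\|_{H_m}$, by the Cauchy–Schwarz inequality.

For $|S|=r$, let $B_Sh=m^{r/2}[h^\circ]_S\mu^{rm}$, where $h^\circ$ is $h$ centred in each of its variables. On product functions, $B_S$ is the product of the $B_l$. Since $H_m^{\otimes r}$ embeds continuously in $L^1$, Lemma 9 gives $\|B_Sh\|\le C\|h\|_{H_m^{\otimes r}}$.

Split $g$, in each variable, into its mean and its centred part. With $g^S=c_1^S-c_0^S$, which vanishes for $|S|\le1$, we obtain
$$
m\gamma\mu^{dm}=\sum_{|S|\ge2}m^{1-|S|/2}\,(B_Sg^S)\prod_{l\notin S}\big([1]_l\mu^m\big). \tag{C.5}
$$
We claim that every term is bounded uniformly in $\theta$ and $m$, and is $\lhd[1]\mu^{dm}$.

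If $|S|=2$, the bound follows from $g^S\in L^2$. The second assertion follows from Lemma 8(a), on approximating $g^S$ in $L^2$ by finite sums of products.

Let $r=|S|\ge3$. The marginal densities $c_i^S$ inherit (4.1). The box around $u$ described there has sides of order $\bar u_l$, and its probability is at most its shortest side. Hence
$$
|g^S(u)|\le C\,\frac{\min_{l\in S}\bar u_l}{\prod_{l\in S}\bar u_l}\le C\prod_{l\in S}\bar u_l^{\,1/r-1}.
$$
Furthermore,
$$
\int_0^1\bar u^{\,2/r-2}w_m(u)\,du\le2m^{1-2/r}\int_0^\infty v^{2/r-2}\min(1,v)^{1-1/d}\,dv,
$$
and the last integral is finite because $3\le r\le d$. Thus $m^{1-r/2}g^S$ is bounded in $H_m^{\otimes r}$. The same computation shows that its part outside $E_m^S$ has norm tending to zero as $L\to\infty$, uniformly in $m$.

On $E_m^S$ we have $m|g^S|\le C_Lm^r$, and therefore
$$
m^{1-r/2}\big|B_S(g^S\mathbf 1_{E_m^S})\big|\le C_L\prod_{l\in S}\big([m\mathbf 1_{E_m}+2L]_l\,\mu^m\big).
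$$
Lemma 8(b) completes the proof of the claim.

Finally, $c>0$ by (4.1). By symmetry and the law of large numbers, with $U_i$ i.i.d. with density $c$,
$$
\big\|[1]\mu^k-\mu^{k+1}\big\|\le E\bigg|\frac1{k+1}\sum_{i=1}^{k+1}\frac1{c(U_i)}-1\bigg|\to0 .
$$
So $[1]\mu^{dm}$ may be replaced by $\mu^{dm+1}$. $\square$

*Proof of Theorem 4(i).* For measurable sets $A_n$, consider the polynomials $p_n(\theta)=\mu_\theta^n(A_n)$. For $1\le r\le n$,
$$
p_n^{(r)}(\theta)=n(n-1)\cdots(n-r+1)\,\big(\gamma^r\mu_\theta^{n-r}\big)(A_n).
$$
Let $m=\lfloor n/((d+1)r)\rfloor$. If $m\ge1$, then $n/m\le2(d+1)r$ and
$$
\gamma^r\mu_\theta^{n-r}=(\gamma\mu_\theta^{dm})^r\,\mu_\theta^{\,n-r(dm+1)}. \tag{C.6}
$$
If $m=0$, then $|p_n^{(r)}|\le(2n)^r\le(2(d+1)r)^r$. By Lemma 10, in both cases
$$
|p_n^{(r)}(\theta)|\le(Cr)^r,
$$
with $C$ independent of $n$, $r$ and $\theta$.

Suppose that $p_n(\theta)\to0$ for some $\theta$. For fixed $r$, (C.6) and Lemma 10 give $n^r\gamma^r\mu_\theta^{n-r}\lhd\mu_\theta^n$, so $p_n^{(r)}(\theta)\to0$. By Taylor's formula, for every $r$ and every $\theta'\in[0,1]$,
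$$
\limsup_{n\to\infty}p_n(\theta')\le\frac{(Cr|\theta'-\theta|)^r}{r!}\le\big(eC|\theta'-\theta|\big)^r .
$$
Thus $p_n(\theta')\to0$ whenever $|\theta'-\theta|<1/(eC)$. Finitely many such steps lead from either endpoint of $[0,1]$ to the other. $\square$

*Proof of Theorem 4(ii).* Suppose that $g^{\{1,2\}}\notin L^2$. Let $h_1,h_2,\dots$ be the nonconstant orthonormal Haar functions, and put $\Gamma^i_{jk}=E_i[h_j(U^{(1)})h_k(U^{(2)})]$. The differences $\Gamma^1_{jk}-\Gamma^0_{jk}$ are not square summable. Let $D$ be a finite block of this array of differences, with sum of squares $v$, and consider the function of $M_n$
$$
\frac1n\sum_{j,k}D_{jk}\Big(\sum_{m=1}^nh_j(U_m^{(1)})\Big)\Big(\sum_{m=1}^nh_k(U_m^{(2)})\Big).
$$
Under either law it converges in distribution to $X^\top DX'$, where $X,X'$ are jointly Gaussian and each is standard normal. The two limits have variances at most $2v$, and their means differ by $v$. By Chebyshev's inequality, the test that cuts at the midpoint has limiting error probabilities at most $8/v$. Since $v$ can be arbitrarily large, a diagonal argument finishes the proof. $\square$

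## Appendix D. Proof of Theorem 5

Fix one of the two laws, with exponent $\beta$, and put $\kappa=2\beta/(2\beta+1)$, so that $R_n\asymp n^{-\kappa}$. Let $0<\delta<\kappa/4$ and $\epsilon_n=n^{(\delta-\kappa)/2}$. We show that every marginal rule satisfies
$$
P\Big(\|\hat\ell_{k_n}-\ell\|\le\epsilon_n,\ \ k_n\notin\big[n^{\kappa-2\delta},\,n^{\kappa+\delta/\beta}\big]\Big)\to0. \tag{D.1}
$$
Constants may now depend on the law.

*Large values of $k$.* The identity $\ell_{st}(x)=\ell_t(sx)/s$, $0<s\le1$, and the homogeneity of $\ell$ show that $ta(t)$ is nondecreasing. Hence $a(t)\ge t^\beta/C$ on all of $(0,1]$. By Lemma 7, with probability at least $1-1/n$,
$$
\|\hat\ell_k-\ell\|\ge C^{-1}(k/n)^\beta-C\sqrt{(\log n)/k},\qquad k=1,\dots,n .
$$
For large $n$, the right side exceeds $\epsilon_n$ for all $k\ge n^{\kappa+\delta/\beta}$.

*Small values of $k$.* Letting $x_1\uparrow1/k$ along the first axis gives $\|\hat\ell_k-\ell\|\ge1/k$. It remains to consider $1/\epsilon_n\le k\le n^{\kappa-2\delta}$. We must exclude the possibility that the margins point to a value of $k$ at which the noise happens to be small.

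Put $t=k/n$, $\chi=2-\ell(1,1,0,\dots,0)\in(0,1]$ and $I=(\chi t/4,2t)$. For large $n$, the probability that both $U^{(1)}$ and $U^{(2)}$ lie in $I$ is at least $\chi t/4$. By (4.1), we can mark each observation with probability $\varepsilon t$, for a fixed $\varepsilon>0$, so that in a marked observation $(U^{(1)},U^{(2)})$ is uniform on $I^2$ and independent of the other coordinates.

Let $\mathcal G_k$ contain the marks and all the data, except that the first coordinates of the marked observations are given only as an unordered list. Then $M_n$, and hence $k_n$, is $\mathcal G_k$-measurable. Given $\mathcal G_k$, these first coordinates are assigned by a uniform random permutation. Since
$$
k\hat\ell_k(1,1,0,\dots,0)=2k-\#\{i:r_i^{(1)}\le k,\ r_i^{(2)}\le k\},
$$
this variable is, conditionally, a constant minus a hypergeometric variable.

By Chernoff's bounds, the following hold outside a $\mathcal G_k$-measurable event of probability at most $Ce^{-k/C}$. In each of the first two lists, the $k$th smallest value lies in $(t/2,3t/2)$, at least $k/C$ marked values lie below $t/2$, and at least $k/C$ lie above $3t/2$. Also, at most $Ck$ observations are marked. The hypergeometric law then has variance at least a constant times $k$, so its atoms are at most $Ck^{-1/2}$. Therefore
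$$
P\big(k_n=k,\ \|\hat\ell_k-\ell\|\le\epsilon_n\big)\le C\,\frac{1+k\epsilon_n}{\sqrt k}\,P(k_n=k)+Ce^{-k/C}.
$$
The sum of these bounds over $1/\epsilon_n\le k\le n^{\kappa-2\delta}$ is at most $C(\epsilon_n^{1/2}+n^{-\delta/2})+o(1)$. This proves (D.1).

Choose $\delta$ so small that the intervals in (D.1) for $\beta_0$ and $\beta_1$ are disjoint, and let $\eta=\delta/2$. Then $n^\eta R_n\le\epsilon_n^2$ for large $n$, under either law. Suppose that the $P_0$-probability in the theorem tends to one along a subsequence. By (D.1), $k_n$ lies in the interval for $\beta_0$ with $P_0$-probability tending to one. By Theorem 4(i), the same is true under $P_1$. Applying (D.1) under $P_1$ proves the implication.

If (4.2) failed along a subsequence, Markov's inequality would make both probabilities tend to one along it, contradicting the implication. $\square$

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131, 528–552.

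Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electron. J. Stat.* 9, 2751–2792.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25, 1133–1144.

Danielsson, J., de Haan, L., Peng, L. and de Vries, C. G. (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. *J. Multivariate Anal.* 76, 226–248.

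DeGroot, M. H., Feder, P. I. and Goel, P. K. (1971). Matchmaking. *Ann. Math. Statist.* 42, 578–593.

Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. *J. Multivariate Anal.* 64, 25–47.

Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. *Stochastic Process. Appl.* 75, 149–172.

van Erven, T., Grünwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. *J. R. Stat. Soc. Ser. B* 74, 361–417.

Fougères, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. *Ann. Statist.* 43, 903–934.

Goix, N., Sabourin, A. and Clémençon, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study. *Proceedings of the 28th Conference on Learning Theory*, 843–860.

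Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 1608–1632.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Marcinkiewicz, J. and Zygmund, A. (1939). Quelques inégalités pour les opérations linéaires. *Fund. Math.* 32, 115–121.

Nguyen, T. and Samorodnitsky, G. (2013). Multivariate tail estimation with application to analysis of CoVaR. *ASTIN Bull.* 43, 245–270.

Resnick, S. I. (2007). *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling*. Springer, New York.

Spokoiny, V. and Willrich, N. (2019). Bootstrap tuning in Gaussian ordered model selection. *Ann. Statist.* 47, 1351–1380.

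Stărică, C. (1999). Multivariate extremes for models with constant conditional correlations. *J. Empirical Finance* 6, 515–553.

Wan, P. and Davis, R. A. (2019). Threshold selection for multivariate heavy-tailed data. *Extremes* 22, 131–166.
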